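# Repriorisation by subtraction: a short proof that wide Bayesian neural networks have a simple weight posterior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hron, Novak, Pennington and Sohl-Dickstein showed that standardising the readout weights of a Bayesian neural network (BNN) makes the KL divergence between its prior and posterior vanish at large width. We prove their theorem, under the same hypotheses, from Jensen's inequality and bounded convergence. The divergence in question equals the total prior-to-posterior divergence minus the share carried by the readout. The total has an immediate limit, and the readout's share only needs a lower bound. The proof therefore uses neither uniform integrability nor a formula for the marginal likelihood. It also applies to non-Gaussian likelihoods, including the categorical one.

## 1 Introduction

Wide BNNs are well understood in *function space*. Their priors approach the neural network Gaussian process (NNGP) (Neal, 1996; Lee et al., 2018; Matthews et al., 2018), and their posteriors approach the NNGP posterior (Hron et al., 2020). In *parameter space*, the corresponding result is Theorem 2.1 of Hron et al. (2022). After a change of variables which they call *repriorisation*, the posterior over all the weights becomes close to $\mathcal N(0,I_d)$ in Kullback–Leibler (KL) divergence.

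Their proof, the only one we know of, has two parts. It (a) expresses the marginal likelihood of the hidden weights through the determinant and inverse of a kernel matrix, and (b) passes to the limit in the expected log determinant by establishing uniform integrability. We show that both parts can be dropped (Table 1).

The idea is to reverse the order of their argument. The divergence before reparametrisation splits into a hidden-layer term and a readout term. Hron et al. find the limit of each, and add them in their Proposition 2.3. But the sum is easier to handle than either term, and once its limit is known, a lower bound on the readout term forces the hidden-layer term to zero. Section 2 explains this, and Appendix A.1 contains the complete proof.

| | Hron et al. (2022) | This paper |
|---|---|---|
| Marginal likelihood | Gaussian integral; Woodbury and Weinstein–Aronszajn identities | Never evaluated |
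| Its continuity | Continuity of the determinant, adjugate and inverse | Bounded convergence |
| Unbounded term | AM–GM inequality; uniform integrability of traces; a comparison lemma; Vitali's theorem | Non-negative by Jensen's inequality, then truncated |
| Likelihood | Gaussian | Any continuous non-negative loss of at most quadratic growth |

*Table 1.* **A one-sided bound replaces the matrix identities and the tail estimates.**

### 1.1 Assumptions and notation

Fix a dataset $\mathcal D=(X,y)$ with $y\in\mathbb R^n$. Split the parameters as $\theta=(w,v)\in\mathbb R^d$, where $v\in\mathbb R^{d^L}$ is the linear readout and $w$ collects everything else. The outputs on the training inputs are $f_\theta(X)=\Psi v$, where the matrix of scaled top-layer features $\Psi\in\mathbb R^{n\times d^L}$ is a measurable function of $w$. No other structure of the network is used. The *empirical NNGP kernel* is $\hat K:=\Psi\Psi^\top$.

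The prior is $\mathcal N(0,I_d)$, and the likelihood is proportional to $e^{-\mathcal L(\Psi v)}$, where

$$\mathcal L(f):=\frac{\|y-f\|^2}{2\sigma^2},\qquad \sigma>0 .$$

We write $\gamma$ for the standard normal density in any dimension. Without a subscript, $\mathbb E$ and $\mathbb P$ refer to the prior. Limits are taken as the smallest hidden width $d_{\min}$ tends to infinity, with $\mathcal D$ and $\sigma$ fixed.

## 2 Repriorisation: hidden = total − readout

### 2.1 The repriorisation map

We recall the construction of Hron et al. (2022). For fixed $w$, the log posterior density of $v$ is, up to an additive constant,

$$-\tfrac12\|v\|^2-\mathcal L(\Psi v)=-\tfrac12v^\top\Sigma^{-1}v+v^\top\Sigma^{-1}\mu-\tfrac{\|y\|^2}{2\sigma^2},$$

where $\Sigma:=(I+\sigma^{-2}\Psi^\top\Psi)^{-1}$ and $\mu:=\sigma^{-2}\Sigma\Psi^\top y$. Hence $v\mid w,\mathcal D\sim\mathcal N(\mu,\Sigma)$. The new parameters are $\phi=(w,z)$ with $z:=\Sigma^{-1/2}(v-\mu)$, so that

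$$z\mid w,\mathcal D\sim\mathcal N(0,I_{d^L})\quad\text{for every } w. \tag{1}$$

Write $\theta=T(\phi)$, and let $P_{\phi\mid\mathcal D}$ be the law of $\phi$ when $\theta$ follows the posterior $P_{\theta\mid\mathcal D}$. Substituting $v=\mu+\Sigma^{1/2}z$ for each $w$ shows that this law has density $p(T(\phi)\mid\mathcal D)\det\Sigma^{1/2}$. It is therefore the reparametrised posterior of Hron et al. From here on, (1) is the only property of the map $v\mapsto z$ that we need.

### 2.2 Interpreting the divergence

For a positive semidefinite $n\times n$ matrix $A$, define the evidence, the expected loss, and their Jensen gap by

$$
\begin{aligned}
Z(A)&:=\mathbb E_{f\sim\mathcal N(0,A)}\,e^{-\mathcal L(f)},\\
R(A)&:=\mathbb E_{f\sim\mathcal N(0,A)}\,\mathcal L(f)=\frac{\|y\|^2+\operatorname{Tr}A}{2\sigma^2},\\
J(A)&:=\log Z(A)+R(A).
\end{aligned}\tag{2}
$$

The KL divergence between a prior and its posterior is always the log evidence plus the prior expected loss. Under the prior, $\Psi v\mid w\sim\mathcal N(0,\hat K)$. Thus $J(\hat K)$ is this divergence for the readout alone, with $w$ frozen. The identity behind our proof is

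$$
\mathrm{KL}\big(\mathcal N(0,I_d)\,\|\,P_{\phi\mid\mathcal D}\big)
=\underbrace{\log\mathbb E Z(\hat K)+R(\mathbb E\hat K)}_{\text{total}}\;-\;\underbrace{\mathbb E J(\hat K)}_{\text{readout}} . \tag{3}
$$

Suppose $\hat K$ and its mean both approach $K$. The total then tends to $J(K)$, because $Z$ is bounded and continuous and $R$ is affine. The function $J$ is unbounded, but it is non-negative and enters with a minus sign. Its large values can only reduce (3), so they need no control.

### 2.3 Asymptotic normality

This gives the main theorem. All proofs are in the appendices.

**Theorem 2.1** (Hron et al., 2022). *In the setting of Section 1.1, suppose there is a deterministic matrix $K$ such that $\hat K\to K$ in prior probability and $\mathbb E\hat K\to K$.*

*Then $\mathrm{KL}(\mathcal N(0,I_d)\,\|\,P_{\phi\mid\mathcal D})\to0$.*

The limit $K$ may be singular. The behaviour of the posterior without reparametrisation, which Hron et al. deduce from their proof of the theorem, is simply the limit of the total in (3).

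**Proposition 2.2** (Hron et al., 2022, Proposition 2.3). *Under the same hypotheses, $\mathrm{KL}(\mathcal N(0,I_d)\,\|\,P_{\theta\mid\mathcal D})\to J(K)$. This is also the prior-to-posterior divergence of any centred Gaussian process with covariance $K$ on $X$.*

Since $Z$ is never evaluated, the Gaussian form of the likelihood matters little. Appendix C extends Theorem 2.1 to several outputs and to classification, with the readout mapped to its exact conditional posterior.

## 3 Other related work

The reduction of the theorem to the difference $\log\mathbb EZ(\hat K)-\mathbb E\log Z(\hat K)$ is due to Hron et al. (2022). So are the use of $\operatorname{Tr}\hat K$ as a majorant and the split into hidden and readout terms. Obtaining convergence of the evidence from a bounded continuous likelihood follows Hron et al. (2020). Subtracting from a majorant whose mean converges, and bounding the non-negative remainder from below, is the classical route from Fatou's lemma to generalised dominated convergence (Pratt, 1960). Our contribution is to take the prior expected loss as that majorant, which lets these ingredients complete the proof on their own.

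Sprungk (2020) bounds the divergence between two posteriors by the $L^1$ distance between their log likelihoods, and uses the same Jensen bound on the evidence. Applying his estimate here would first require $L^1$ convergence of $\log Z(\hat K)$, which is the step we avoid. Coker et al. (2022) use a one-sided bound involving expected log likelihoods to study when wide mean-field *variational* posteriors revert to the prior.

On the sampling side, Pezzetti et al. (2025) build on repriorisation to analyse preconditioned Crank–Nicolson samplers. Tiwary et al. (2026) prove Poincaré and logarithmic Sobolev inequalities for wide classification posteriors in the original coordinates.

## 4 Conclusion

Repriorisation works because, at large width, the readout already accounts for the whole divergence between prior and posterior. Each hypothesis of the theorem has one role in showing this. Convergence of the mean kernel handles the affine function $R$, and convergence in probability handles two bounded continuous functions.

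## Appendix A: Proofs

We use bounded convergence in the following form: if $\hat K\to K$ in probability and $b$ is a bounded continuous function on the positive semidefinite matrices, then $\mathbb E\,b(\hat K)\to b(K)$. This concerns only the law of $\hat K$, so networks of different widths need not share a probability space. The limit $K$ is positive semidefinite because that cone is closed.

### A.1 Theorem 2.1

**Theorem 2.1** (restated). *If $\hat K\to K$ in prior probability and $\mathbb E\hat K\to K$, then $\mathrm{KL}(\mathcal N(0,I_d)\,\|\,P_{\phi\mid\mathcal D})\to0$.*

*Proof.* Take $Z$, $R$ and $J$ from (2). We have $0<Z\le1$, which together with Jensen's inequality gives $0\le J\le R$. Writing $f=A^{1/2}\varepsilon$ with $\varepsilon\sim\mathcal N(0,I_n)$ shows that $Z$ is continuous, by bounded convergence and continuity of the matrix square root. Hence $J$ is continuous too.

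Under the prior, $\Psi v\mid w\sim\mathcal N(0,\hat K)$. Integrating out $v$ in Bayes' rule therefore gives $p(w\mid\mathcal D)=\gamma(w)Z(\hat K)/\mathbb EZ(\hat K)$. By (1),

$$p(\phi\mid\mathcal D)=\gamma(\phi)\,\frac{Z(\hat K)}{\mathbb EZ(\hat K)} .$$

For all large widths $\mathbb E\hat K$ is finite, so $R(\hat K)$ and $J(\hat K)$ are integrable. Since $-\log Z=R-J$ and $R$ is affine,

$$
\begin{aligned}
0\le\mathrm{KL}\big(\mathcal N(0,I_d)\,\|\,P_{\phi\mid\mathcal D}\big)
&=\log\mathbb EZ(\hat K)-\mathbb E\log Z(\hat K)\\
&=\log\mathbb EZ(\hat K)+R(\mathbb E\hat K)-\mathbb EJ(\hat K)\\
&\le\log\mathbb EZ(\hat K)+R(\mathbb E\hat K)-\mathbb E\min\{J(\hat K),J(K)\}\\
&\to\log Z(K)+R(K)-J(K)=0 .
\end{aligned}
$$

The limit holds because $\mathbb E\hat K\to K$, the functions $Z$ and $\min\{J,J(K)\}$ are bounded and continuous, and $Z(K)>0$. ∎

### A.2 Proposition 2.2

*Proof.* The posterior of $\theta$ has density $e^{-\mathcal L(\Psi v)}/\mathbb EZ(\hat K)$ with respect to the prior. Therefore

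$$\mathrm{KL}\big(\mathcal N(0,I_d)\,\|\,P_{\theta\mid\mathcal D}\big)=\log\mathbb EZ(\hat K)+R(\mathbb E\hat K)\to J(K).$$

Likewise, the Gaussian process posterior has density $e^{-\mathcal L(f(X))}/Z(K)$ with respect to its prior, so that divergence equals $\log Z(K)+R(K)=J(K)$. ∎

## Appendix B: An alternative ending from the closed form

Readers who already have the Gaussian marginal likelihood at hand can get the one-sided bound from concavity instead. Put $q(A):=y^\top(\sigma^2I_n+A)^{-1}y$. Since $Z(A)$ is $(2\pi\sigma^2)^{n/2}$ times the density of $\mathcal N(0,\sigma^2I_n+A)$ at $y$,

$$-2\log Z(A)=q(A)+\log\det(I_n+\sigma^{-2}A).\tag{4}$$

The log determinant is concave on positive definite matrices (Boyd and Vandenberghe, 2004, Section 3.1.5). Jensen's inequality thus gives

$$\log\mathbb EZ(\hat K)-\mathbb E\log Z(\hat K)\le\log\mathbb EZ(\hat K)+\tfrac12\mathbb E\,q(\hat K)+\tfrac12\log\det(I_n+\sigma^{-2}\mathbb E\hat K).$$

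The function $q$ is continuous and takes values in $[0,\sigma^{-2}\|y\|^2]$. The right-hand side therefore converges, and its limit is zero by (4) at $A=K$. Substituting (4) into $J(K)$ also recovers the explicit limit in Proposition 2.3 of Hron et al. (2022).

## Appendix C: Non-Gaussian likelihoods

Let the network have a fixed number $m$ of outputs, so that $v\in\mathbb R^{d^L\times m}$. Let the likelihood be proportional to $e^{-\mathcal L(\Psi v)}$, where $\mathcal L\colon\mathbb R^{n\times m}\to\mathbb R$ is continuous, does not depend on the width, and satisfies

$$0\le\mathcal L(f)\le c\,(1+\|f\|_F^2)\quad\text{for some } c>0 .$$

This covers multi-output Gaussian regression. It also covers softmax cross-entropy, which lies between $0$ and $\sum_i(\log m+2\max_j|f_{ij}|)$.

**Proposition C.1.** *Let $T(w,z)=(w,T_w(z))$ be a bijection, measurable in both directions, such that each $T_w$ carries the standard normal law to the posterior of $v$ given $w$. Suppose $\hat K\to K$ in prior probability and $\mathbb E\hat K\to K$.*

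*Then the posterior of $\phi=T^{-1}(\theta)$ satisfies $\mathrm{KL}(\mathcal N(0,I_d)\,\|\,P_{\phi\mid\mathcal D})\to0$.*

*Proof.* In the definition of $Z(A)$, let $f$ have $m$ independent $\mathcal N(0,A)$ columns. For $A=\hat K$, this is the prior law of $\Psi v$ given $w$. Redefine $R(A):=c\,(1+m\operatorname{Tr}A)$, which is affine and bounds the expectation of $\mathcal L(f)$ from above. Then $Z$ is again continuous with values in $(0,1]$, and $J:=\log Z+R$ again satisfies $0\le J\le R$. Property (1) holds by the assumption on $T$. The proof in Appendix A.1 uses nothing else. ∎

Such a map $T$ always exists. The conditional posterior density of $v$ is positive and jointly measurable in $(w,v)$, so one can define $T_w^{-1}$ by the successive conditional distribution functions of the coordinates of $v$ (Rosenblatt, 1952), followed by the standard normal quantile function. Outside the Gaussian case, this map need not be cheap to compute.
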